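\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}

\title{A Direct Proof of the Learning Bound\\ Unifying Covariate and Concept Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much accuracy a model loses when its data distribution changes is a basic question of learning theory. Chen and Xia bound this loss by a covariate shift and a concept shift, both defined through optimal transport. Their proof glues a family of optimal label couplings into a coupling of the two joint distributions. In this paper, we show that this construction can be dropped. We first average the loss over the label, then compare the resulting conditional errors at one pair of covariates, and finally integrate. The proof takes three displayed steps, uses only basic properties of the integral, and gives the full theorem with the same constants.
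\end{abstract}

\section{Introduction}

A model is often trained on one distribution, the source domain, and used on another, the target domain. The two can differ in the law of the covariate (X shift) and in the law of the label given the covariate (Y$\mid$X shift). A learning bound controls the target error $\epsilon_T$ in terms of the source error $\epsilon_S$ and these differences.

\citet{bendavid} proved such a bound for binary classification, and \citet{courty} and \citet{shen} gave bounds based on optimal transport. \citet{zhao} included an explicit Y$\mid$X term, which compares two labeling functions at the same covariate. \citet[Theorem~3.10]{cx25} instead compared conditional label distributions at covariates paired by an entropic transport plan $\gamma^*$. Their main theorem, valid for Lipschitz losses, stochastic labels and mismatched supports, reads
\begin{equation}\label{eq:main}
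\epsilon_T(h)\le \epsilon_S(h)+L_hL_\ell'\,S_{Cov}+L_\ell\,S_{Cpt}^{\gamma^*}.
\end{equation}
That paper states the theorem without proof. Its expanded version \citep[Theorem~3.13]{cx26} derives it by a gluing construction, the only earlier proof of this statement that we know. The construction has two requirements:

\begin{itemize}
\item \textbf{Attainment.} For almost every pair of covariates, the transport problem between the two label distributions must have a minimizer.
\item \textbf{Selection.} These minimizers must be chosen measurably in the pair, so that they can be assembled into one measure.
\end{itemize}

Our key observation is that both requirements come from the order of the steps. At a fixed pair of covariates, the expected difference of the two losses is the same under \emph{every} label coupling. We can therefore take the infimum over label couplings first. What remains to be integrated is an inequality between numbers, with no label coupling left in it.

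The ingredients are classical. Bounding a difference of expectations under an arbitrary coupling is the easy half of Kantorovich duality \citep[Chapter~5]{villani}; \citet[Lemma~1]{wang}, among others, apply it to joint distributions in domain adaptation. Treating the last coordinate first is the backward recursion used for nested, or adapted, Wasserstein distances \citep{pflug,backhoff}. We borrow these two ideas, but invoke no theorem from these works.

\textbf{Contributions.}
\begin{itemize}
\item We prove \eqref{eq:main} at full strength without optimal label couplings, measurable selection or gluing, and without an auxiliary lemma in their place.
\item We confirm that the construction is absent from our proof even implicitly: the proof covers an instance of the theorem in which no optimal label coupling exists.
\end{itemize}

Section~\ref{sec:pre} fixes the definitions and reviews the existing proof. Section~\ref{sec:theory} contains the new proof and compares the two.

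\section{Preliminary}\label{sec:pre}

\subsection{Problem Setup}

Covariates, labels and predictions lie in metric spaces $(\X,\rho_\X)$, $(\Y,\rho_\Y)$ and $(\Y',\rho'_\Y)$. Each domain $U\in\{S,T\}$ is given by a covariate distribution $\D_X^U$ and a probability kernel $x\mapsto\D^U_{Y|X=x}$. Its joint distribution is $\D^U_{XY}(dx,dy)=\D^U_X(dx)\,\D^U_{Y|X=x}(dy)$. For a hypothesis $h:\X\to\Y'$ and a loss $\ell:\Y\times\Y'\to\mathbb R$, the error on domain $U$ is
\[
\epsilon_U(h)=\int \ell(y,h(x))\,d\D^U_{XY}(x,y).
\]

\begin{definition}[Separately Lipschitz Loss]
The loss is separately $(L_\ell,L'_\ell)$-Lipschitz, where $L_\ell,L_\ell'\ge0$, if for all $y_1,y_2\in\Y$ and $y_1',y_2'\in\Y'$,
\[
|\ell(y_1,y_1')-\ell(y_2,y_2')|\le L_\ell\,\rho_\Y(y_1,y_2)+L'_\ell\,\rho'_\Y(y_1',y_2').
\]
\end{definition}

\paragraph{Conventions.} As in the original statement, the terms of \eqref{eq:main} are taken to be defined: their integrands are measurable, the plan $\gamma^*$ is given, and no expression $\infty-\infty$ occurs. Infinite values are allowed, and $0\cdot\infty=0$.

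\subsection{Couplings and the Two Shifts}

Write $\Gamma(\mathbb P,\mathbb Q)$ for the set of couplings of $\mathbb P$ and $\mathbb Q$, that is, probability measures with these two marginals. It contains $\mathbb P\otimes\mathbb Q$, so it is nonempty. By linearity of the integral, every $\pi\in\Gamma(\mathbb P,\mathbb Q)$ satisfies
\begin{equation}\label{eq:lin}
\int g\,d\mathbb Q-\int f\,d\mathbb P=\int\bigl[g(v)-f(u)\bigr]\,d\pi(u,v).
\end{equation}
This holds whenever $\int f\,d\mathbb P<\infty$ and $\int g\,d\mathbb Q>-\infty$, since $g$ and $-f$ then have integrable negative parts.

The next two definitions are those of \citet{cx25}.

\begin{definition}[X Shift]
For $\beta\ge0$,
\[
S_{Cov}=\inf_{\gamma\in\Gamma(\D_X^S,\D_X^T)}\Bigl\{\int\rho_\X\,d\gamma+\beta\,H(\gamma\mid\D_X^S\otimes\D_X^T)\Bigr\},
\]
and $\gamma^*$ denotes any minimizer. The relative entropy $H(\gamma\mid m)$ is $\int w\log w\,dm$ if $\gamma$ has a density $w$ with respect to $m$, and $+\infty$ otherwise.
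\end{definition}

Integrating $w\log w\ge w-1$ gives $H\ge0$. Hence $\int\rho_\X\,d\gamma^*\le S_{Cov}$.

\begin{definition}[Pair and Total Pair Y$\mid$X Shifts]
For $x_S,x_T\in\X$, the pair shift is the Wasserstein-1 distance
\[
S_{pair}(x_S,x_T)=\inf\Bigl\{\int\rho_\Y\,d\pi\;:\;\pi\in\Gamma\bigl(\D^S_{Y|X=x_S},\D^T_{Y|X=x_T}\bigr)\Bigr\}.
\]
The total pair shift is $S_{Cpt}^{\gamma^*}=\int S_{pair}\,d\gamma^*$.
\end{definition}

\subsection{Existing Proof of the Learning Bound}

\citet{cx26} combine three statements. Their Corollary~3.10 gives the Lipschitz constants of $\ell(y,h(x))$. Their Lemma~3.11 bounds the error difference by the cost of any coupling of $\D^S_{XY}$ and $\D^T_{XY}$. Their Lemma~3.12 takes an optimal coupling $\gamma^*_{Y|(x_S,x_T)}$ for each $S_{pair}(x_S,x_T)$ and shows that
\begin{equation}\label{eq:glue}
\gamma^*(dx_S,dx_T)\,\gamma^*_{Y|(x_S,x_T)}(dy_S,dy_T)
\end{equation}
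couples the joint distributions. Evaluating its cost gives \eqref{eq:main}.

\paragraph{Remark (Cost of the Gluing Construction)}
Formula \eqref{eq:glue} defines a measure once the optimal label couplings exist and form a measurable kernel. On complete separable spaces, the first fact follows from Prokhorov's compactness theorem and the second from a measurable selection theorem \citep[Theorem~4.1 and Corollary~5.22]{villani}. These are the deepest inputs of the argument. Nearly optimal couplings would avoid the first, but would still have to be selected measurably. One could also cite a bound on the joint Wasserstein distance by a nested transport cost, of the type in \citet[Proposition~6.1]{baptista}, but this only moves the work into the cited result.

\section{Theoretical Results}\label{sec:theory}

\subsection{Direct Proof of the General Learning Bound}

\begin{definition}[Conditional Error]
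For $U\in\{S,T\}$, the conditional error of $h$ at $x$ is
\[
r_U(x)=\int\ell(y,h(x))\,d\D^U_{Y|X=x}(y).
\]
\end{definition}

By Fubini's theorem for kernels, $r_U$ is defined $\D_X^U$-almost everywhere, is measurable, and satisfies $\epsilon_U(h)=\int r_U\,d\D_X^U$.

\begin{theorem}[General Learning Bound of Chen and Xia]\label{thm:main}
Let $\ell$ be separately $(L_\ell,L'_\ell)$-Lipschitz and let $h$ be $L_h$-Lipschitz. Then, for every $\beta\ge0$,
\[
\epsilon_T(h)\le \epsilon_S(h)+L_hL_\ell'\,S_{Cov}+L_\ell\,S_{Cpt}^{\gamma^*}.
\]
\end{theorem}

\begin{proof}
We may assume $\epsilon_S(h)<\infty$ and $\epsilon_T(h)>-\infty$, as otherwise there is nothing to prove. Then $r_S(x_S)<\infty$ and $r_T(x_T)>-\infty$ for $\gamma^*$-almost every $(x_S,x_T)$. Fix such a pair. For every coupling $\pi$ of $\D^S_{Y|X=x_S}$ and $\D^T_{Y|X=x_T}$, identity \eqref{eq:lin} and the Lipschitz conditions give
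\begin{align}
r_T(x_T)-r_S(x_S)
&=\int\bigl[\ell(y_T,h(x_T))-\ell(y_S,h(x_S))\bigr]\,d\pi(y_S,y_T)\notag\\
&\le L_hL'_\ell\,\rho_\X(x_S,x_T)+L_\ell\int\rho_\Y\,d\pi.\label{eq:any}
\end{align}
The left side does not depend on $\pi$, so taking the infimum yields
\begin{equation}\label{eq:pair}
r_T(x_T)-r_S(x_S)\le L_hL'_\ell\,\rho_\X(x_S,x_T)+L_\ell\,S_{pair}(x_S,x_T).
\end{equation}
Now integrate against $\gamma^*$. By \eqref{eq:lin} and $\int\rho_\X\,d\gamma^*\le S_{Cov}$,
\[
\epsilon_T(h)-\epsilon_S(h)=\int\bigl[r_T(x_T)-r_S(x_S)\bigr]\,d\gamma^*
\le L_hL'_\ell\,S_{Cov}+L_\ell\,S_{Cpt}^{\gamma^*}.\qedhere
\]
\end{proof}

\paragraph{Remark:} The coupling $\pi$ occurs only while $(x_S,x_T)$ is fixed, so its dependence on the pair never arises. The only functions integrated against $\gamma^*$ are the two conditional errors and the two integrands, $\rho_\X$ and $S_{pair}$, that define the shifts. Each conditional error is integrated only under its own covariate marginal, which explains why support mismatch is harmless.

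\subsection{Relationship to the Existing Proof}

The proof of Theorem~\ref{thm:main} is complete, and this subsection serves only for comparison. Both arguments use a Lipschitz estimate under a coupling, here \eqref{eq:any}. The existing one also obtains minimizers, selects them measurably, builds \eqref{eq:glue} and verifies its two joint marginals. Ours replaces these four steps with the infimum in \eqref{eq:pair}.

Gluing also gives a two-sided estimate and can start from any covariate coupling. The direct proof keeps both features.

\begin{corollary}[Two-Sided Bound for Any Coupling]
Under the hypotheses of Theorem~\ref{thm:main}, if both errors are finite, then
\[
|\epsilon_T(h)-\epsilon_S(h)|\le\inf_{\gamma\in\Gamma(\D_X^S,\D_X^T)}\int\bigl(L_hL'_\ell\,\rho_\X+L_\ell\,S_{pair}\bigr)\,d\gamma.
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:pair} holds wherever both conditional errors are finite, hence almost everywhere for each coupling $\gamma$. Integrate it against $\gamma$, then exchange the two domains.
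\end{proof}

The right side is a weighted two-stage nested distance in its recursive form \citep{pflug,backhoff}. Finally, the following example shows that the direct proof applies even when \eqref{eq:glue} cannot be formed.

\begin{example}[No Optimal Label Coupling]
Split $[0,1]$ into disjoint sets $A$ and $B$, each of outer Lebesgue measure one; a Bernstein set and its complement will do \citep[Chapter~5]{oxtoby}. Give $\Y=(A\times\{0\})\cup(B\times\{1\})$ the Euclidean metric. With $\lambda$ denoting Lebesgue measure, the formulas
\[
\mathbb P\bigl((E\cap A)\times\{0\}\bigr)=\mathbb Q\bigl((E\cap B)\times\{1\}\bigr)=\lambda(E),\qquad E\subseteq[0,1]\text{ Borel},
\]
define Borel probability measures on $\Y$, because a Borel set missing $A$ or $B$ is null. Let $\X$ be a single point, with source label distribution $\mathbb P$ and target label distribution $\mathbb Q$.

Since $A\cap B=\varnothing$, every coupling has $\rho_\Y>1$ almost surely, and so has cost greater than $1$. On the other hand, cut $[0,1]$ into $n$ equal intervals, pick one uniformly, and draw the two labels independently, conditioned on their first coordinates lying in it. This coupling has cost at most $\sqrt{1+n^{-2}}$. Thus $S_{pair}=1$ and the infimum is not attained. For the separately $(1,0)$-Lipschitz loss $\ell((s,t),y')=t$, we have $\epsilon_S(h)=S_{Cov}=0$ and $\epsilon_T(h)=S_{Cpt}^{\gamma^*}=1$, so Theorem~\ref{thm:main} holds with equality.
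\end{example}

\paragraph{Remark:} A gluing argument can reach this example through a further step, such as approximation or completion of $\Y$. The proof above applies as written.

\section{Conclusion}

We have proved the general learning bound of Chen and Xia by integrating one pointwise inequality between conditional errors. Taking the infimum over label couplings before integrating over covariates removes the gluing construction, along with the compactness and selection theorems behind it. The hypotheses and constants of the bound are unchanged.

\end{document}
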